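# When are deep ResNets provably better than linear predictors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie proved that, under two coverage conditions, a critical point of a deep residual network (ResNet) is either a strict saddle or at least as good as the best linear predictor. We replace these conditions by an exact criterion. From the weights and the spans of the hidden representations we compute an *escape index* $q\in\{0,1,\dots,L,\infty\}$, where $L$ is the depth. Our main theorem shows that a critical point with finite index either matches the best linear predictor built from the features of *all* layers, or is not a local minimum. In the latter case, a smooth risk drops by $\Omega(\delta^{2q})$ within distance $\delta$. The earlier theorem falls within the case $q\le1$, and one of its two conditions turns out to be unnecessary. We also prove a converse: every nondegenerate configuration with $1\le q<\infty$ occurs at a bad saddle of order exactly $2q$, and every one with $q=\infty$ occurs at a bad local minimum. As an application, if the number of samples is at most the width, then differentiable local minima are no worse than linear predictors, for any depth and any residual blocks. With one more sample this is false.

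## 1 Introduction

A basic goal in the theory of deep learning is to find out which architectures give the nonconvex training problem a benign landscape. Deep linear networks have no spurious local minima under mild assumptions [5, 8], but nonlinear networks do [11, 14]. For nonlinear networks it is therefore natural to ask for a weaker guarantee, namely that local minima are no worse than a simple baseline.

ResNets [4] compose blocks of the form $h\mapsto h+\Phi(h)$. Switching off the residual parts leaves a linear model, which makes linear predictors the obvious baseline. Shamir [12] proved that local minima of a one-block ResNet always meet it. This was extended to vector outputs and stronger baselines in [6, 7].

Two results cover a chain of many blocks. Yun, Sra and Jadbabaie [15] showed that a critical point worse than the best linear predictor is a strict saddle, provided that two conditions hold. *Representation coverage* asks the last representation to span the whole space. *Parameter coverage* asks for a direction that none of the blocks after the first can read. They left the weakening of these conditions as an open problem. Chen et al. [2] obtained a guarantee for local minima under a different assumption: the input and all earlier features must be uniquely recoverable from the input of the last block. For generic weights, both results need the width to grow linearly with the depth.

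Other work concerns different settings. It treats linear blocks near the identity [3], many skip-connections to the output [10], the barriers around local minima in wide networks with a skip-connection [13], and shallow teacher–student models with a linear skip [16]. None of it answers the following question: *exactly which geometric conditions force a critical point of a deep ResNet to be either good or escapable?*

### 1.1 Summary of contributions

We answer this question for the model of [15]. Section 3 gives two examples in which parameter coverage fails.

- ▸ In the first, a local minimum is far worse than a linear predictor. In the second, a bad critical point can be escaped, although its Hessian is zero. A complete criterion must separate the two.

Section 4 defines the escape index and states the main theorem.

- ▸ A bad critical point with finite index $q$ is never a local minimum. It is a strict saddle if $q=1$, and a saddle of order at most $2q$ in general. This removes representation coverage from [15], relaxes parameter coverage, and strengthens the baseline.
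- ▸ If the number of samples is at most the width, no geometric condition is needed at any depth. This threshold is sharp.

Section 5 proves the converse.

- ▸ For every nondegenerate configuration of weights and representation spans, the index gives the exact worst case. It determines whether bad local minima can occur, whether bad saddles must be strict, and how flat they can be.

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. The vectors $e_i$ are the standard basis vectors, and $\|\cdot\|$ is the Euclidean norm. For $x\in\mathbb R^d$, the ResNet of [15] is

$$
\begin{aligned}
h_1(x)&=x+V_1\phi^1(x),\\
h_l(x)&=h_{l-1}(x)+V_l\phi^l(U_lh_{l-1}(x)),\qquad l\in[2:L],\\
f_\theta(x)&=w^Th_L(x).
\end{aligned}
$$

Here $U_l\in\mathbb R^{m_l\times d}$, $V_l\in\mathbb R^{d\times n_l}$, and the $\phi^l$ are arbitrary maps of matching dimensions. The vector $\theta$ collects $w$ and all $U_l,V_l$. We call $d$ the width and put $h_0(x)=x$.

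The $\phi^l$ may have further trainable parameters, which we freeze at the point under study. Our positive results lose nothing by this. Freezing preserves criticality, and descent or negative curvature in $\theta$ is also descent or negative curvature in the full parameter space.

For a loss $\ell$ and a distribution $\mathcal P$ of pairs $(x,y)$, let

$$
\mathfrak R(\theta)=\mathbb E[\ell(f_\theta(x);y)],\qquad
\mathfrak R_{\rm lin}=\inf_t\mathbb E[\ell(t^Tx;y)].
$$

The *features* at $\theta$ are $\psi_1(x)=\phi^1(x)$ and $\psi_l(x)=\phi^l(U_lh_{l-1}(x))$. They define a stronger baseline,

$$
\mathfrak R_{\rm feat}(\theta)=\inf_{t_0,\dots,t_L}\mathbb E\Big[\ell\Big(t_0^Tx+\sum_{l=1}^Lt_l^T\psi_l(x);y\Big)\Big]\le\mathfrak R_{\rm lin}.
$$

Two families of subspaces appear throughout.

- $S_l$ is the smallest linear subspace that contains $h_l(x)$ almost surely.
- $K_{j,l}=\bigcap_{k=j+1}^l\ker U_k$ for $1\le j\le l\le L$, with $K_{j,j}=\mathbb R^d$. Its vectors pass through blocks $j+1,\dots,l$ without being read.

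In this notation, parameter coverage says $K_{1,L}\ne\{0\}$. When $\ell''>0$, representation coverage says $S_L=\mathbb R^d$.

## 3 Motivating examples

Both examples use the squared loss $\ell(p;y)=(p-y)^2$ and have $K_{1,L}=\{0\}$.

### 3.1 A bad local minimum needs only $d+1$ samples

Parameter coverage is automatic when $\sum_{l=2}^Lm_l<d$. In every other architecture, a very small dataset can trap the network.

**Proposition 1.** *Suppose $\sum_{l=2}^Lm_l\ge d$, and let $\varepsilon>0$. There are smooth maps $\phi^l$, a dataset of $d+1$ points, and a local minimum $\theta^*$ such that $\mathfrak R(\theta^*)>0$ and $\mathfrak R_{\rm lin}\le\varepsilon\,\mathfrak R(\theta^*)$.*

*Proof.* We use only the first output coordinate of each $\phi^l$. So we treat $\phi^l$ as scalar and $V_l$ as a vector $v_l$. Partition $[d]$ into sets $I_2,\dots,I_L$ with $|I_l|\le m_l$ and $1\in I_2$. Let $U_l^*$ list the coordinates in $I_l$ in increasing order, padded with zero rows. Put $w^*=v_l^*=e_1$.

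The data are $x_0=-\rho e_1$ with label $-1$, and $x_i=(1,\dots,1)^T+e_i$ with label $0$ for $i\in[d]$. Here $\rho>0$. Choose $\phi^1$ with $\phi^1(x_0)=\rho$ and $\phi^1(x_i)=0$ for $i\in[d]$. Let $\chi$ be smooth, with $\chi(u)=\|u\|^2$ for $\|u\|\le1/4$ and $\chi(u)=0$ for $\|u\|\ge1/2$. Set $\phi^2(u)=\chi(u)-u_1$. For $l\ge3$, set $\phi^l=\chi$ if $I_l\neq\emptyset$, and $\phi^l=0$ otherwise.

Let $\delta=\|\theta-\theta^*\|$ be small. Put $a=h_1(x_0)$ and $p=w-(w^Tv_2)U_2^Te_1$, both of which vanish at $\theta^*$. Then

$$
f_\theta(x_i)=p^Tx_i\quad(i\in[d]),\qquad
f_\theta(x_0)=p^Ta+\sum_{l:\,I_l\ne\emptyset}(w^Tv_l)\|U_lh_{l-1}(x_0)\|^2 .
$$

On $x_0$, each $\phi^l$ with $l\ge2$ has output $O(\|a\|)$. Also $U_lv_k=O(\delta)$ for $l\ge3$. Hence $U_lh_{l-1}(x_0)=U_l^*a+O(\delta\|a\|)$, and the last sum equals $(1+O(\delta))\|a\|^2$. It follows that

$$f_\theta(x_0)\ge p^Ta+\tfrac12\|a\|^2\ge-\tfrac12\|p\|^2.$$

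The matrix with rows $x_1^T,\dots,x_d^T$ is symmetric with eigenvalues at least $1$. Therefore

$$
(d+1)\mathfrak R(\theta)\ge1+2f_\theta(x_0)+\|p\|^2\ge1=(d+1)\mathfrak R(\theta^*).
$$

Finally, $t=e_1/\rho$ gives $\mathfrak R_{\rm lin}\le(d+3)\rho^{-2}\mathfrak R(\theta^*)$. Take $\rho$ large. ∎

### 3.2 Unused directions open escape routes that the Hessian misses

Take $d=1$, $L\ge3$, $\phi^l(u)=u$, and the single sample $(x,y)=(1,1)$. Then

$$f_\theta(1)=w(1+v_1)\prod_{l=2}^L(1+v_lu_l).$$

At $w=u_l=1$ and $v_l=-1$, the risk is $1$, while $\mathfrak R_{\rm lin}=0$. The gradient and the Hessian both vanish. Such degenerate points are familiar from linear networks [5].

At this point $h_1,\dots,h_L$ are zero on the data. We can therefore replace every $u_l$ by $1-s$ without changing the prediction. After this move, $\partial\mathfrak R/\partial v_1=-2s^{L-1}$, so the point is not a local minimum.

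There is a way to see this without computing the derivative. It is a polynomial in $s$. At $s=1$ no later block reads anything, so a change in $v_1$ reaches the output intact and the polynomial is nonzero. It is then also nonzero for all small $s>0$. The next section extends this argument to nonlinear blocks.

## 4 Local minima with finite index are better than linear predictors

### 4.1 Problem setup

**Assumption 1.** The loss $\ell(p;y)$ is convex and differentiable in $p$.

We call $\theta^*$ *regular* if the following hold, where $r=\ell'(f_{\theta^*}(x);y)$.

- (R1) For almost every $x$ and each $l\ge2$, the map $\phi^l$ is differentiable at $U_l^*h_{l-1}(x)$.
- (R2) On a neighborhood of $\theta^*$, the risk is finite and $\theta\mapsto\ell(f_\theta(x);y)$ has a Lipschitz constant that is integrable in $(x,y)$. Moreover, $rx$ and all $r\psi_l(x)$ are integrable at $\theta^*$.

These conditions justify the chain rule and differentiation under the expectation, both of which are also used in [15]. Condition (R2) holds for any finite dataset if the $\phi^l$ are locally Lipschitz. It also holds for the squared and logistic losses if the $\phi^l$ are Lipschitz and $\mathcal P$ has finite second moments.

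The index depends only on the *configuration* $(w,U_2,\dots,U_L,S_1,\dots,S_L)$. For $j\in[L]$, let

$$
\kappa(j)=1+\max\{l\in[j:L]:K_{j,l}\not\subseteq S_l\},
$$

with $\kappa(j)=j$ if this set is empty. In either case,

$$
K_{j,l}\subseteq S_l\quad\text{for all }l\in[\kappa(j):L].\tag{1}
$$

Set $q_{L+1}=0$, and for $j=L,\dots,1$ define

$$
q_j=\begin{cases}
0&\text{if }K_{j,L}\not\subseteq w^\perp,\\
1+q_{\kappa(j)}&\text{if }K_{j,L}\subseteq w^\perp\text{ and }\kappa(j)>j,\\
\infty&\text{if }K_{j,L}\subseteq w^\perp\text{ and }\kappa(j)=j.
\end{cases}
$$

Informally, a signal written by block $j$ travels along a direction that the following blocks do not read. At a layer where the data do not use this direction, the signal can be moved to any other direction without changing a prediction. The number $q_j$ counts the moves needed to reach the output.

**Definition.** Let $\bar q=\max_{j\in[L]}q_j$. The *escape index* is

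$$
q=\begin{cases}
\min\{1,\bar q\}&\text{if }K_{1,L}\ne\{0\},\\
L&\text{if }K_{1,L}=\{0\}\text{ and }w=0,\\
\bar q&\text{otherwise.}
\end{cases}
$$

A finite index is at most $L$.

### 4.2 Theorem statement and discussion

**Theorem 2.** *Under Assumption 1, let $\theta^*$ be a regular critical point with finite escape index $q$. Then either*

$$\mathfrak R(\theta^*)\le\mathfrak R_{\rm feat}(\theta^*)\le\mathfrak R_{\rm lin},$$

*or $q\ge1$ and all of the following hold.*

- *(a) The point $\theta^*$ is not a local minimum.*
- *(b) If $q=1$ and $\mathfrak R$ is twice differentiable at $\theta^*$, then $\lambda_{\min}(\nabla^2\mathfrak R(\theta^*))<0$.*
- *(c) If $\nabla\mathfrak R$ is Lipschitz near $\theta^*$, there is $c>0$ such that, for all small $\delta>0$,*
$$\min_{\|\theta-\theta^*\|\le\delta}\mathfrak R(\theta)\le\mathfrak R(\theta^*)-c\,\delta^{2q}.$$

Appendix A contains the proof. Parameter coverage implies $q\le1$, so part (b) gives the main theorem of [15] without representation coverage.

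The strict saddle conclusion also reaches beyond parameter coverage. For instance, suppose that $K_{1,l}\not\subseteq S_l$ and $K_{l+1,L}\not\subseteq w^\perp$ for some $l<L$. Then $q_j=0$ for $j>l$, and $\kappa(j)>l$ for $j\le l$. Hence $q\le1$, even if the two parts of the network together read every direction.

More generally, the index is infinite only when $w\ne0$, parameter coverage fails, and some layer $j$ satisfies

$$
K_{j,l}\subseteq S_l\ \text{ for all }l\in[j:L],\qquad K_{j,L}\subseteq w^\perp .
$$

This forces $j<L$ and $S_j=\mathbb R^d$. So rank deficiency of the representations works in our favor. If $S_1,\dots,S_{L-1}$ are proper subspaces, the theorem applies at any depth, even when every $U_l$ is injective. The missing directions may differ from layer to layer.

The proof examines gradients at nearby points that make the same predictions. This principle appears in [5, 8, 6] and is formulated in general in [7]. We also trade matrices on the skip-connections for changes of basis between blocks, a device used for model compression in [1]. The new steps are to route a signal through a chain of nonlinear blocks and to count the moves exactly.

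The method also gives guarantees that can be checked before training.

**Corollary 3.** *Under Assumption 1, suppose that either*

- *(i) $x$ takes at most $d$ distinct values, or*
- *(ii) $\dim S_0+\sum_{l=1}^{L-1}n_l\le d$.*

*Then every regular local minimum satisfies $\mathfrak R(\theta^*)\le\mathfrak R_{\rm feat}(\theta^*)\le\mathfrak R_{\rm lin}$.*

The proof is in Appendix B. Condition (i) restricts neither the depth nor the blocks, and Proposition 1 shows that $d$ cannot be replaced by $d+1$.

For zero-padded inputs, condition (ii) is the dimension count behind the assumption of Chen et al. [2], but it needs no rank condition on the weights. Their result, on the other hand, allows vector outputs, a trained input layer, and nondifferentiable points.

**Example.** If the training inputs are linearly independent, linear predictors can take any values on them. Corollary 3 then says that *every regular local minimum of every such ResNet is global*. The corresponding result for fully-connected networks [9] requires full-rank weight matrices.

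## 5 The escape index cannot be improved

Call a configuration *nondegenerate* if $w\ne0$ and $U_lS_{l-1}\ne\{0\}$ for all $l\in[2:L]$. The second requirement only excludes blocks whose input is identically zero on the data.

**Theorem 4.** *Let $w^*$, $U_2^*,\dots,U_L^*$ and subspaces $S_1,\dots,S_L\subseteq\mathbb R^d$ form any nondegenerate configuration with index $q\ge1$, and let $\varepsilon>0$. For the squared loss, there are smooth maps $\phi^l$ with $n_l=d$, a finitely supported $\mathcal P$, and a critical point $\theta^*$ with this configuration, such that*

$$\mathfrak R(\theta^*)\ge\tfrac12,\qquad\mathfrak R_{\rm lin}\le\varepsilon,$$

*and the following hold.*

- *If $q<\infty$, there is a constant $C$ such that $\mathfrak R(\theta)\ge\mathfrak R(\theta^*)-C\|\theta-\theta^*\|^{2q}$ near $\theta^*$.*
- *If $q=\infty$, then $\theta^*$ is a local minimum.*

We prove this in Appendix C. For $q\ge2$, the bound implies that the Hessian is positive semidefinite. For smooth risks and nondegenerate configurations, Theorems 2 and 4 thus give a complete classification.

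| Index | Critical points worse than the best linear predictor |
|---|---|
| $q=0$ | do not exist |
| $q=1$ | can exist, and are strict saddles |
| $2\le q<\infty$ | are saddles of order at most $2q$, and order $2q$ occurs |
| $q=\infty$ | can be local minima |

For example, take $d\ge2$, $w\ne0$ and $U_l=I$, and let every $S_l$ be a line. Then $q=L-1$, so the worst-case order grows linearly with the depth.

The classification is exact among conditions on the configuration that are valid for arbitrary blocks and data, which is the setting of [15]. Theorem 4 chooses the $V_l^*$ and uses maps $\phi^l$ with no inner parameters. Stronger guarantees may hold for a particular activation or under further information, as Corollary 3 illustrates. We also make no claim that the exponent $2L$ is optimal for configurations with $w=0$.

## 6 Conclusion

We determined which configurations of weights and representation spans force a critical point of a deep ResNet to be either good or escapable. A single index decides this and gives the worst-case order of the saddle. The same analysis yields a sharp sample-size threshold that does not depend on the depth. It remains open to find exact criteria for vector outputs, for nondifferentiable points, and for a fixed activation such as ReLU.

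## References

[1] S. Ashkboos, M. L. Croci, M. Gennari do Nascimento, T. Hoefler, J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. ICLR, 2024.

[2] K.-L. Chen, C.-H. Lee, H. Garudadri, B. D. Rao. ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. NeurIPS, 2021.

[3] M. Hardt, T. Ma. Identity matters in deep learning. ICLR, 2017.

[4] K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. ECCV, 2016.

[5] K. Kawaguchi. Deep learning without poor local minima. NeurIPS, 2016.

[6] K. Kawaguchi, Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks* 118, 2019.

[7] K. Kawaguchi, J. Huang, L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 2019.

[8] T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. ICML, 2018.

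[9] Q. Nguyen, M. Hein. The loss surface of deep and wide neural networks. ICML, 2017.

[10] Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. ICLR, 2019.

[11] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[12] O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.

[13] L. Wang, B. Shen, N. Zhao, Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? IJCAI, 2020.

[14] C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. ICLR, 2019.

[15] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019. arXiv:1907.03922.

[16] J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

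## A Proof of Theorem 2

In Appendices A and B, the symbols $w,U_l,V_l,h_l,\psi_l$ refer to $\theta^*$. Put

$$r=\ell'(f_{\theta^*}(x);y),\qquad b_l=\mathbb E[r\,\psi_l(x)].$$

We begin with the convexity argument of [15]. Criticality in $w$ gives $\mathbb E[rh_L]=0$. Suppose that all $b_l$ vanish. Since $h_L=x+\sum_lV_l\psi_l$, we also get $\mathbb E[rx]=0$. For any linear function $g$ of $x,\psi_1,\dots,\psi_L$, convexity then yields

$$
\mathbb E[\ell(g;y)]\ge\mathfrak R(\theta^*)+\mathbb E[r(g-f_{\theta^*})]=\mathfrak R(\theta^*).
$$

Thus

$$
b_1=\dots=b_L=0\quad\Longrightarrow\quad\mathfrak R(\theta^*)\le\mathfrak R_{\rm feat}(\theta^*).\tag{2}
$$

When some $b_j$ is nonzero, we will establish the following property with $k=q$.

> **Property $P_k$.** There are $c,C>0$ such that, for every small $s>0$, some point $\theta_s$ satisfies $\|\theta_s-\theta^*\|\le Cs$ and $\mathfrak R(\theta_s)=\mathfrak R(\theta^*)$, and $\mathfrak R$ has a derivative of absolute value at least $cs^k$ at $\theta_s$ along some unit direction.

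Clearly $P_k$ implies $P_{k'}$ for $k'\ge k$.

**Lemma A.1.** *Property $P_q$ implies (a), (b) and (c).*

*Proof.* Arbitrarily close to each $\theta_s$ there are points of risk below $\mathfrak R(\theta^*)$. Since $\theta_s\to\theta^*$, this proves (a).

For (b), let $H=\nabla^2\mathfrak R(\theta^*)$ and $\zeta=\theta_s-\theta^*$, and suppose $H\succeq0$. Taylor's theorem and $\mathfrak R(\theta_s)=\mathfrak R(\theta^*)$ give $\zeta^TH\zeta=o(s^2)$. Hence $\|H\zeta\|^2\le\lambda_{\max}(H)\,\zeta^TH\zeta=o(s^2)$. Then $\nabla\mathfrak R(\theta_s)=H\zeta+o(s)=o(s)$, which contradicts $P_1$.

For (c), let $\beta>0$ be a Lipschitz constant of the gradient and put $g=\nabla\mathfrak R(\theta_s)$. Then $cs^q\le\|g\|\le\beta Cs$. The point $\theta_s-g/\beta$ lies within $2Cs$ of $\theta^*$, and its risk is at most $\mathfrak R(\theta^*)-\|g\|^2/(2\beta)$. Take $s=\delta/(2C)$. ∎

**Matrices on the skip-connections.** Consider the extended network

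$$
g_1=x+V_1\phi^1(x),\qquad g_l=T_lg_{l-1}+V_l\phi^l(U_l'g_{l-1})\quad(l\ge2),
$$

with output $w'^Tg_L$. Suppose the $T_l$ are invertible, and put $B_1=I$ and $B_l=T_lB_{l-1}$. By induction on $l$, the vectors $B_l^{-1}g_l$ are the representations of the ordinary ResNet with weights

$$
\hat V_l=B_l^{-1}V_l,\qquad\hat U_l=U_l'B_{l-1},\qquad\hat w=B_L^Tw'.\tag{3}
$$

The two networks compute the same function, whatever the values of the $V_l$.

We call $(T_l,U_l')$ *stage $l$*, and we call $w'$ *stage $L+1$*. A choice $\omega$ of all stages is *admissible* if

- $T_l-I$ and $U_l'-U_l$ vanish on $S_{l-1}$ for every $l\in[2:L]$, and
- $w'-w\in S_L^\perp$.

The admissible choices form an affine space. It contains the original choice $\omega_0$, given by $T_l=I$, $U_l'=U_l$ and $w'=w$. For admissible $\omega$, induction on $l$ shows that almost surely $g_l=h_l$, $U_l'g_{l-1}=U_lh_{l-1}$, and the output equals $f_{\theta^*}(x)$.

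Let $J_l(x)$ be the Jacobian of $\phi^l$ at $U_lh_{l-1}(x)$. On the data, block $l$ of the extended network has Jacobian

$$M_l(x)=T_l+V_lJ_l(x)U_l'.$$

This is an affine function of stage $l$, and it does not depend on the other stages.

**Lemma A.2.** *If $j\in[L]$ and $q_j<\infty$, there are $\alpha\in\mathbb R^d$ and an admissible $\omega$ such that*

$$
w'^TM_L(x)\cdots M_{j+1}(x)\,\alpha=1\quad\text{almost surely}.\tag{4}
$$

*Moreover, $\omega$ differs from $\omega_0$ in at most $q_j$ stages, all numbered above $j$.*

*Proof.* We use downward induction on $j$. Note that an unchanged stage $k\le L$ satisfies $M_k\alpha=\alpha$ whenever $U_k\alpha=0$.

If $q_j=0$, choose $\alpha\in K_{j,L}$ with $w^T\alpha=1$, and take $\omega=\omega_0$.

Otherwise $k=\kappa(j)>j$, and we can pick $\alpha\in K_{j,k-1}\setminus S_{k-1}$. Pick also $\nu\in S_{k-1}^\perp$ with $\nu^T\alpha=1$. We leave all stages below $k$ unchanged, so that $M_{k-1}\cdots M_{j+1}\alpha=\alpha$.

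If $k=L+1$, set $w'=w+(1-w^T\alpha)\nu$. This is admissible and gives (4) with one change.

If $k\le L$, the induction hypothesis for $k$ provides a vector $\alpha^+$ and the stages above $k$. Set

$$
T_k=I+(\alpha^+-\alpha)\nu^T,\qquad U_k'=U_k(I-\alpha\nu^T).
$$

This is admissible. Since $T_k\alpha=\alpha^+$ and $U_k'\alpha=0$, we have $M_k(x)\alpha=\alpha^+$. So (4) holds with at most $1+q_k=q_j$ changes. ∎

**Lemma A.3.** *If $b_j\ne0$ and $q_j<\infty$, then $q_j\ge1$ and $P_{q_j}$ holds.*

*Proof.* Take $\alpha$ and $\omega$ from Lemma A.2, and let $\omega_s=(1-s)\omega_0+s\omega$. This is admissible for every $s$. For small $s$ its skip matrices are invertible, so (3) converts it into an ordinary parameter $\theta_s$. The curve $\theta_s$ is smooth, starts at $\theta^*$, and has constant risk.

Let $Q_s(x)$ be the left side of (4) evaluated at $\omega_s$. It is a polynomial in $s$ of degree at most $q_j$, and $Q_1(x)=1$.

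The stages up to $j$ are unchanged, so $\hat V_j=V_j$. Adding $\tau\alpha b_j^T$ to this matrix adds $\tau\alpha\,b_j^T\psi_j(x)$ to $g_j$. By (R1), (R2) and dominated convergence, the derivative of $\mathfrak R$ at $\theta_s$ in this direction is

$$
\pi(s)=\mathbb E\big[r\,Q_s(x)\,b_j^T\psi_j(x)\big].
$$

The integrand is a polynomial in $s$ that is integrable for all small $s$. By Lagrange interpolation, its coefficients are integrable. The formula therefore defines a polynomial $\pi$ on all of $\mathbb R$, of degree at most $q_j$.

Now $\pi(1)=\|b_j\|^2\ne0$, while $\pi(0)=0$ by criticality. Hence $q_j\ge1$. The lowest-order nonzero term of $\pi$ gives $|\pi(s)|\ge cs^{q_j}$ for small $s>0$. ∎

We now finish the proof. By (2), we may fix $j$ with $b_j\ne0$. By Lemma A.1, it suffices to show that $q\ge1$ and that $P_q$ holds. The definition of $q$ leaves three cases.

**Case 1: $q=\bar q$.** Here $q_j\le q<\infty$, and Lemma A.3 applies.

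**Case 2: $K_{1,L}\ne\{0\}$ and $q=1<\bar q$.** Some $q_k$ is positive, so $K_{1,L}\subseteq K_{k,L}\subseteq w^\perp$. Take a unit vector $\alpha\in K_{1,L}$, and obtain $\theta_s$ by adding $s\alpha b_j^T$ to $V_j$. No later block reads $\alpha$, so $h_L$ changes by exactly $s\alpha\,b_j^T\psi_j$. Since $w^T\alpha=0$, the predictions do not change. The derivative of $\mathfrak R$ at $\theta_s$ with respect to $w$, in direction $\alpha$, is

$$\alpha^T\mathbb E[rh_L]+s\|b_j\|^2=s\|b_j\|^2.$$

Thus $P_1$ holds.

**Case 3: $w=0$ and $q=L$.** Fix a unit vector $\alpha$ and a small $s\in(0,1)$. Let $\Theta_s$ be the finite set of parameters obtained from $\theta^*$ by making any subset of the following changes:

- add $s\alpha b_j^T$ to $V_j$;
- for each $l>j$, multiply $V_l$ by $1+s$.

All these points predict zero and lie within $O(s)$ of $\theta^*$. Write $h_l^\theta$ for the representations at $\theta\in\Theta_s$. By (R2), $rh_L^\theta$ is integrable, and its mean is the gradient of $\mathfrak R$ in $w$ at $\theta$. Put

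$$\mu_l=\max_{\theta\in\Theta_s}\|\mathbb E[rh_l^\theta]\|.$$

Suppose $\theta'\in\Theta_s$ arises from $\theta\in\Theta_s$ by the change in block $l>j$. Then

$$s\,h_{l-1}^{\theta}=s\,h_{l-1}^{\theta'}=(1+s)h_l^\theta-h_l^{\theta'}.$$

Going down from $l=L$, this shows that $\mu_{l-1}$ is well defined and that $\mu_{l-1}\le3\mu_l/s$.

If $\theta'$ arises from $\theta$ by the change in block $j$, then $\mathbb E[r(h_j^{\theta'}-h_j^\theta)]=s\|b_j\|^2\alpha$. Hence $\mu_j\ge s\|b_j\|^2/2$. Combining the bounds,

$$\mu_L\ge(s/3)^{L-j}\,s\|b_j\|^2/2\ge cs^L,$$

which is $P_L$. ∎

## B Proof of Corollary 3

Let $\mathcal F$ be the span of the coordinate functions of $x,\psi_1,\dots,\psi_{L-1}$, where functions that agree almost surely are identified. Each of (i) and (ii) gives $\dim\mathcal F\le d$.

If the index is finite, Theorem 2 applies. Otherwise $w\ne0$, so $q_L=0$, and there is a largest $j<L$ with $q_j=\infty$. Maximality forces $\kappa(j)=j$, and then (1) gives $S_j=\mathbb R^d$.

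For $l>j$ we have $q_l<\infty$. Since $\theta^*$ is a local minimum, no property $P_k$ can hold, so Lemma A.3 gives $b_l=0$. Consequently,

$$\mathbb E[rh_j]=\mathbb E[rh_L]-\sum_{l>j}V_lb_l=0.$$

The $d$ coordinates of $h_j$ belong to $\mathcal F$. They are linearly independent because $S_j=\mathbb R^d$, so they span $\mathcal F$. Hence $b_l=0$ also for $l\le j$, and (2) completes the proof. ∎

## C Proof of Theorem 4

Take $V_l^*=I$ for all $l$. We build a dataset in which one heavy sample is predicted wrongly and all other samples are fitted exactly. The prediction on the heavy sample will be an inner product $p_1^Ta$ of two small vectors. The other samples will penalize these two vectors.

**Step 1: linear maps adapted to the kernels.** For each $l\in[2:L]$, we construct $A_l\in\mathbb R^{d\times m_l}$ such that $\Pi_l=I+A_lU_l^*$ satisfies

$$
\Pi_lK_{j,l-1}\subseteq K_{j,l}\quad\text{for all }j\in[l-1].\tag{5}
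$$

The spaces $K_{j,l-1}$ increase with $j$, and so do their images under $U_l^*$. Choose a basis of the range of $U_l^*$ that contains a basis of each image. For each basis vector $u$, take the smallest $j$ with $u\in U_l^*K_{j,l-1}$, choose a preimage $v\in K_{j,l-1}$, and set $A_lu=-v$. Extend $A_l$ by zero on a complement of the range.

For any $j$ and any $v\in K_{j,l-1}$, we then have $A_lU_l^*v\in K_{j,l-1}$ and $U_l^*A_lU_l^*v=-U_l^*v$. This proves (5).

**Step 2: the samples and the blocks.** We describe a sample by its input $x$ and its trajectory $h_1,\dots,h_L$ at $\theta^*$, where $h_l\in S_l$. All inputs will be distinct, so we may prescribe $\phi^1(x)=h_1-x$.

For $l\ge2$, we prescribe $\phi^l$ near the point $\bar u=U_l^*h_{l-1}$ in one of three ways.

- A *linear step* has $\phi^l(u)=A_lu$, so that $h_l=\Pi_lh_{l-1}$.
- A *constant step* has $\phi^l(u)=h_l-h_{l-1}$.
- An *amplifying step* in coordinate $i$ has $\phi^l(u)=h_l-h_{l-1}+M(u-\bar u)_i\,w^*$. The constant $M$ is chosen later.

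There are four kinds of samples.

1. *The target* has input $e_1$, label $1$, and trajectory $h_1=\dots=h_L=0$. All its steps are linear.
2. *Probes.* For each $j$ with $q_j\ge1$ and $k=\kappa(j)\le L$, take one sample for each vector $v$ in an orthonormal basis of $K_{j,k}$. It has $h_k=v$, constant steps in blocks $2,\dots,k$, and linear steps afterwards. By (5) and (1), $h_l\in K_{j,l}\subseteq S_l$ for $l\ge k$. Its output is $0$, because $K_{j,L}$ is orthogonal to $w^*$.
3. *Pairs.* For each $k\in[2:L]$ and $i\in[m_k]$, take two inputs $\bar x$ and $\bar x+e_1$ with a common trajectory. The step in block $k$ is amplifying in coordinate $i$, and all other steps are constant.
4. *Fillers* have only constant steps. We take enough of them that their vectors $h_l$ span $S_l$ for every $l$.

Every sample other than the target is labeled by its own output $w^{*T}h_L$.

We must check that these prescriptions are compatible. Linear steps agree with each other, and their locations are already determined. Before each constant or amplifying step, the vector $h_{l-1}\in S_{l-1}$ is still free. We choose these vectors one at a time, so that $U_l^*h_{l-1}$ differs from the location of every other step in block $l$. Here the two members of a pair count as one trajectory.

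Since $U_l^*S_{l-1}\ne\{0\}$, each choice only has to avoid finitely many proper affine subspaces of $S_{l-1}$. This is possible, and it still lets the fillers span. Bump functions with disjoint supports now give smooth maps $\phi^l$ with all the prescribed behavior. The resulting $\theta^*$ has the given configuration. The inputs, trajectories and labels do not depend on $M$.

Give every sample other than the target probability $\eta$, and give the target the rest. The linear predictor $x\mapsto e_1^Tx$ fits the target, so $\mathfrak R_{\rm lin}=O(\eta)$. Fix $\eta>0$ small enough that $\mathfrak R_{\rm lin}\le\varepsilon$ and $\mathfrak R(\theta^*)\ge1/2$.

**Step 3: criticality.** Let $\delta=\|\theta-\theta^*\|$ be so small that every sample stays in the regions where the blocks were prescribed. Define

$$
a=e_1-V_1e_1,\qquad p_l^T=w^T(I+V_LA_LU_L)\cdots(I+V_{l+1}A_{l+1}U_{l+1}),
$$

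with $p_L=w$. The output on the target is $p_1^Ta$. Let $E^2$ and $F^2$, with $E,F\ge0$, be the sums of squared errors over the probes and over the pairs. Then

$$
\mathfrak R(\theta)-\mathfrak R(\theta^*)\ge-2\|p_1\|\|a\|+\eta E^2+\eta F^2.\tag{6}
$$

If $q_j\ge1$, then $p_j=0$ at $\theta^*$. Indeed, by (5) the product $\Pi_L\cdots\Pi_{j+1}$ maps $\mathbb R^d$ into $K_{j,L}$, which is orthogonal to $w^*$. Such a $j$ exists because $q\ge1$. Hence $p_1=0$ at $\theta^*$ as well.

So $p_1$ and $a$ are both $O(\delta)$, and the output on the target is $O(\delta^2)$. All other samples have zero error at $\theta^*$. Thus $\theta^*$ is critical, and (6) proves the theorem for $q=1$.

From now on $q\ge2$. This implies $K_{1,L}=\{0\}$, and since $w^*\ne0$, also $q=\bar q$.

**Step 4: the probes control $p_1$.** In this step, $C$ denotes constants independent of $\theta$ and $M$, and we use the convention $\delta^\infty=0$. We prove by downward induction on $j$ that, for small $\delta$,

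$$
\|p_j\|\le C(E+\delta^{q_j}).\tag{7}
$$

For $q_j=0$ this is trivial. Let $q_j\ge1$ and $k=\kappa(j)$. If $k=L+1$, then $q_j=1$, and $p_j=O(\delta)$ by Step 3.

Suppose $k\le L$. Under $\theta$, the probe for a basis vector $v$ of $K_{j,k}$ has state $v+O(\delta)$ at layer $k$. Its output is therefore $p_k^T(v+O(\delta))$, and its label is $0$. Hence

$$|p_k^Tv|\le E+C\delta\|p_k\|.$$

Moreover, $p_j^T=p_k^T(\Pi_k\cdots\Pi_{j+1}+O(\delta))$, and the product $\Pi_k\cdots\Pi_{j+1}$ maps $\mathbb R^d$ into $K_{j,k}$. It follows that

$$\|p_j\|\le C(E+\delta\|p_k\|).$$

If $k>j$, then $q_j=1+q_k$, and (7) follows from the induction hypothesis. If $k=j$, we move the last term to the left side and obtain $\|p_j\|\le2CE$ for small $\delta$. This is (7) with $q_j=\infty$.

Since $\|p_1\|\le C\|p_j\|$ for every $j$, we conclude that

$$
\|p_1\|^2\le C_1(E^2+\delta^{2q}),\tag{8}
$$

where $C_1>0$ does not depend on $M$.

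**Step 5: the pairs control $a$.** Consider the pair indexed by $(k,i)$. Under $\theta$, its two states at layer $1$ differ by $e_1-V_1e_1=a$. Constant steps preserve the difference, and the amplifying step adds $M(U_ka)_iV_kw^*$ to it. So the two outputs differ by

$$
D_{k,i}=w^Ta+M\,(w^TV_kw^*)\,(U_ka)_i .
$$

The two labels are equal, which gives $F^2\ge\frac12\|D\|^2$.

Let $m=\sum_{k\ge2}m_k$. Because $K_{1,L}=\{0\}$, there is $\sigma>0$ with $\sum_k\|U_k^*v\|^2\ge\sigma^2\|v\|^2$ for all $v$. For small $\delta$ we therefore have

$$
\|D\|\ge\Big(\tfrac12M\sigma\|w^*\|^2-2\sqrt m\,\|w^*\|\Big)\|a\|.
$$

Fix $M$ so large that $F^2\ge C_1\eta^{-2}\|a\|^2$ near $\theta^*$. By (8),

$$
2\|p_1\|\|a\|\le\frac{\eta}{C_1}\|p_1\|^2+\frac{C_1}{\eta}\|a\|^2\le\eta E^2+\eta\,\delta^{2q}+\eta F^2 .
$$

Substituting this into (6) gives

$$\mathfrak R(\theta)\ge\mathfrak R(\theta^*)-\eta\,\delta^{2q}$$

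for all small $\delta$. This is the claimed bound when $q<\infty$, and it says that $\theta^*$ is a local minimum when $q=\infty$. ∎
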